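# Morphological Component Analysis up to the Uniqueness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multichannel Morphological Component Analysis (mMCA) decomposes data in a union of orthonormal bases by iterative thresholding. For the mMOM threshold, Bobin, Moudden, Fadili and Starck proved exact selection and exponential convergence when the sparsity $K$ and the coherence $\mu$ satisfy $K<1/(4\mu)$ and one component dominates every residual. We remove the dominance assumption and replace $1/4$ by the best possible constant. We then introduce a thresholding rule which, in any union of $L$ orthonormal bases, converges exponentially to the sparsest representation whenever $K<L/(2(L-1)\mu)$. This is the sharp coherence bound for uniqueness, and it lies beyond the worst-case range of Basis Pursuit and Matching Pursuit. For two bases, the classical recovery bound $0.914/\mu$ becomes $1/\mu$. The rule is stable under bounded noise and does not need to know how the atoms are shared between the bases. It also reaches the uniqueness bound for multichannel dictionaries.

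## Introduction

Morphological Component Analysis (MCA) [1] separates a signal into components that are sparse in different bases. The "Mean of Max" (MOM) rule [2] computes its threshold from the residual. Bobin, Moudden, Fadili and Starck [3] extended both to multichannel data. In the corrected form given in their erratum, their theorem ensures exact selection and exponential convergence if $K<1/(4\mu)$ and if a separability ratio $\rho$ of the residual is at most $1/5$ at every iteration.

Two classical bounds serve as benchmarks. In a union of $L\ge2$ orthonormal bases, a representation with $K$ atoms is the unique sparsest one if [4, 5]

$$K<d_L/\mu,\qquad d_L=\frac{L}{2(L-1)}.\tag{1}$$

The Dirac comb shows that (1) is tight for $L=2$, and [6] gives tight examples for $L=2^r+1$. Basis Pursuit (BP) and Orthogonal Matching Pursuit (OMP) find a representation with $K_1\le\dots\le K_L$ atoms in the respective bases if [5, 7]

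$$\sum_{\gamma\ge2}\frac{\mu K_\gamma}{1+\mu K_\gamma}<\frac1{2(1+\mu K_1)}.\tag{2}$$

Taking the worst split of $K$ in (2) gives the condition

$$K<c_L/\mu,\qquad c_2=\sqrt2-\tfrac12,\qquad c_L=\frac{L-1}{2L-3}\quad(L\ge3).\tag{3}$$

For every $L$ we have $c_L<d_L$. The gap is real: Feuer and Nemirovski [8] showed that $c_2$ cannot be increased for BP. See also [9] for several bases, and [10, 11] for the analogous gap with non-orthogonal subdictionaries. Dragotti and Lu [12] raised the question of efficient recovery between (3) and (1). They settled it by Prony's method for spikes and sines and for related structured pairs. We know of no earlier algorithm that closes the gap for arbitrary unions of bases.

**Contributions :** Section 1 shows that mMCA/mMOM needs no separability assumption and determines its optimal constant. This also restores the bound $K<1/(2\mu)$ announced in [3] before the erratum. Section 2 contains the main result, an MCA thresholding rule that reaches (1) and its multichannel analogue. With $D$ spatial and $D'$ spectral bases, the bounds on $K$ compare as follows.

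| $(D,D')$ | [3], assuming $\rho\le1/5$ | mMOM (Theorem 1) | New rule (Theorems 2, 3) |
|---|---|---|---|
| $(2,1)$ | $0.25/\mu$ | $0.914/\mu$ | $1/\mu$ |
| $(3,1)$ | $0.25/\mu$ | $0.666/\mu$ | $0.75/\mu$ |
| $(2,2)$ | $0.25/\mu$ | $\max\{0.6/\mu,\ 0.914/\mu-9\}$ | $1/\mu$ |

All proofs are in the appendix.

## Notations and definitions

The data form a real $m\times t$ matrix $\mathbf X$. The columns $\xi_i$ of $\mathbf\Xi$ make up $D'$ orthonormal bases of $\mathbb R^m$, and the rows $\phi_j$ of $\mathbf\Phi$ make up $D$ orthonormal bases of $\mathbb R^t$. The dictionary $\mathbf\Psi=\mathbf\Xi\otimes\mathbf\Phi$ has atoms $\psi_p=\xi_i\phi_j$, where $p=(i,j)$. It is a union of $DD'\ge2$ orthonormal bases $\mathbf\Psi_\gamma$. We write $\mathbf\Psi\alpha=\mathbf\Xi\alpha\mathbf\Phi$ and denote Gram matrices by $\mathbf G$.

The coherence of a dictionary is the largest off-diagonal magnitude in its Gram matrix, so $\mu_\Psi=\max\{\mu_\Xi,\mu_\Phi\}$. Coherences are assumed smaller than one. We set

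$$K_{\rm sel}=\min\Big\{\frac{c_D}{\mu_\Phi},\frac{c_{D'}}{\mu_\Xi}\Big\},\qquad K_{\rm uni}=\min\Big\{\frac{d_D}{\mu_\Phi},\frac{d_{D'}}{\mu_\Xi}\Big\},$$

omitting any factor that consists of a single basis. Since $c_L$ decreases with $L$, we have $c_{DD'}/\mu_\Psi\le K_{\rm sel}<K_{\rm uni}$.

The support of $\alpha$ is $\Lambda$, and $\alpha_\gamma$ is the part of $\alpha$ belonging to $\mathbf\Psi_\gamma$. The numbers $K_\gamma=\|\alpha_\gamma\|_0$ form the *profile* of $\alpha$. Norms are taken entrywise, and $\|\cdot\|$ is the Euclidean one. Soft thresholding is $\Delta_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$.

## 1 Exact Selection With The mMOM Rule

### 1.1 The algorithm and its known guarantee

We take mMCA/mMOM in the form analysed in the erratum of [3]. Start from $\tilde\alpha^{(0)}=0$ and let $\mathbf R^{(h)}=\mathbf X-\mathbf\Psi\tilde\alpha^{(h)}$. While this residual is nonzero:

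1. Find the two largest values $m_1\ge m_2$ among the $\|\mathbf\Psi_\gamma^T\mathbf R^{(h)}\|_\infty$, and a basis $\gamma^\star$ attaining $m_1$.
2. Select the atoms $\psi_p$ of this basis with $|\langle\mathbf R^{(h)},\psi_p\rangle|\ge\lambda=(m_1+m_2)/2$.
3. Add $\langle\mathbf R^{(h)},\psi_p\rangle$ to the coefficient of each selected atom.

The *Exact Selection Property* holds if every selected set is nonempty and contained in $\Lambda$.

The assumption $\rho\le1/5$ of [3] requires the largest entry of $\alpha-\tilde\alpha^{(h)}$ to be at least five times every entry in the other bases, in magnitude. It serves to make $\gamma^\star$ the basis of that entry. Our argument does not need to identify $\gamma^\star$.

### 1.2 Recovering multichannel decompositions without separability

**Theorem 1 (Exact selection and convergence).** *Let $\mathbf X=\mathbf\Psi\alpha$ with $K=|\Lambda|\ge1$, and suppose that*

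$$\text{(a)}\ \ K<c_{DD'}/\mu_\Psi\qquad\text{or}\qquad\text{(b)}\ \ K\le K_{\rm sel}-9.$$

*Then mMCA/mMOM has the Exact Selection Property and converges to $\alpha$, which is the unique sparsest representation. More precisely, $\|\tilde\alpha^{(h)}-\alpha\|_\infty\le2\|\mathbf R^{(h)}\|$ and*

$$\|\mathbf R^{(h)}\|^2\le\Big(1-\frac{\max\{1/2,\ 1-(K-1)\mu_\Psi\}}{K}\Big)^h\|\mathbf X\|^2 .$$

The proof passes through Tropp's Exact Recovery Condition [7], and the rate is obtained as in [13]. Two further steps are needed. One shows that lowering the threshold from $m_1$ to $(m_1+m_2)/2$ admits no wrong atom. The other, used in (b), shows that the tensor product behaves like its worse factor rather than like a general union of $DD'$ bases.

### 1.3 The limits of exact selection

A *magnitude rule* chooses a threshold for each basis and selects the atoms whose correlations with the residual reach it in magnitude. It may use the sorted correlation magnitudes of every basis, as well as $K$, the coherences and the iteration number. The mMOM rule is an example, with ties between bases resolved by their index.

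**Proposition 1 (Sharpness).** *Fix $D\ge2$, $D'\ge1$, $\eta>0$ and a magnitude rule. There are a dictionary and $K$-sparse data, with $K\le(1+\eta)K_{\rm sel}$ and $K<K_{\rm uni}$, on which the rule either never selects an atom or includes an atom outside $\Lambda$ in its first selection. For $D\ge3$ one can take $K=K_{\rm sel}$.*

A rule of this kind can therefore go further only by accepting wrong atoms temporarily.

## 2 Reaching The Uniqueness Bound

### 2.1 Thresholding with an unknown profile

Let $\mathbf\Psi$ first be any union of $L\ge2$ orthonormal bases of $\mathbb R^n$ with coherence at most $\mu$. The input is a vector $g$ such that

$$\|g-\mathbf G\alpha\|_\infty\le\epsilon.\tag{4}$$

For data $\mathbf X=\mathbf\Psi\alpha+\mathbf N$, take $g=\mathbf\Psi^T\mathbf X$ and $\epsilon\ge\|\mathbf\Psi^T\mathbf N\|_\infty$.

**The sparsity model :** We assume that the profile of $\alpha$ lies in a known compact convex set $\mathcal K\subset[0,\infty)^L$. Define

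$$Q(k_1,\dots,k_L)=\sum_\gamma\frac{2\mu k_\gamma}{1+2\mu k_\gamma},\qquad q=\max_{\mathcal K}Q=Q(k^*).$$

The main example is $\mathcal K=\{\sum_\gamma k_\gamma\le K\}$, which only bounds the total sparsity. In that case $k^*_\gamma=K/L$ by concavity, and

$$q=\frac{2\mu KL}{L+2\mu K},\qquad\text{so that}\qquad q<1\iff K<d_L/\mu.\tag{5}$$

**The thresholding strategy :** Put $\pi_\gamma=2\mu k^*_\gamma/(1+2\mu k_\gamma^*)$ and

$$w_\gamma(k)=\pi_\gamma^2+2\mu(1-\pi_\gamma)^2k,\qquad y_\gamma(k)=1-w_\gamma(k).$$

The function $w_\gamma$ is the tangent to $k\mapsto2\mu k/(1+2\mu k)$ at $k_\gamma^*$. For $z\in\mathbb R^n$, let $|z|_{(1)}\ge\dots\ge|z|_{(n)}$ be the sorted magnitudes, with $|z|_{(n+1)}=0$. At scale $s$, the *tangent rule* uses the threshold

$$\lambda_\gamma(z,s)=\min\Big\{s\Big(\frac{w_\gamma(k)}{\mu k}-y_\gamma(k)\Big):\ k\in\{1,\dots,n\},\ \ |z|_{(k+1)}\le s\,y_\gamma(k)\Big\},\tag{6}$$

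where $\min\emptyset=+\infty$.

One may read $s\,w_\gamma(k)/\mu$ as the $\ell_1$ error allowed to a component with $k$ atoms. A component with many atoms leaves little allowance to the others, so the interference it receives, at most $s\,y_\gamma(k)$, is small. The rule considers every $k$ compatible with the observed coefficients. It takes the largest threshold for which $k$ true coefficients would stay within their allowance, for all these $k$. Lemma 4 shows that the wrong atoms it admits also fit within the allowance.

For $q<1$, the algorithm is as follows.

1. Set $\tilde\alpha^{(0)}=0$ and $s_h=(q^h\|g\|_\infty+\epsilon)/(1-q)$ for $h\ge0$.
2. For $h=1,2,\dots$ and each $\gamma$:
   - Remove the other components: $z_\gamma^{(h)}=g_\gamma-\sum_{\gamma'\ne\gamma}\mathbf\Psi_\gamma^T\mathbf\Psi_{\gamma'}\tilde\alpha_{\gamma'}^{(h-1)}$.
   - Set $\tilde\alpha^{(h)}_\gamma=\Delta_\lambda(z_\gamma^{(h)})$ with $\lambda=\lambda_\gamma(z^{(h)}_\gamma,s_h)$.
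3. At iteration $h$, report the atoms in $\hat\Lambda^{(h)}=\{p:|z^{(h)}_p|>s_h\}$.

An iteration costs one analysis, one synthesis and one sort per basis.

### 2.2 Recovery in a union of bases, with bounded noise

**Theorem 2 (Recovery up to the uniqueness bound).** *Suppose that (4) holds, that the profile of $\alpha$ lies in $\mathcal K$, and that $q<1$. Then for every $h\ge1$,*

$$\|z^{(h)}-\alpha\|_\infty\le s_h=\frac{q^h\|g\|_\infty+\epsilon}{1-q},\qquad\|\tilde\alpha^{(h)}-\alpha\|_1\le\frac{q\,s_h}{\mu},$$

$$\{p:|\alpha_p|>2s_h\}\subseteq\hat\Lambda^{(h)}\subseteq\Lambda .$$

*In particular, if $K<d_L/\mu$, every representation with at most $K$ atoms is recovered from noiseless data at the exponential rate (5).*

The working iterates may contain wrong atoms, but the reported set never does. Without noise it equals $\Lambda$ after finitely many iterations. If $K$ is unknown, one may use the largest integer below $d_L/\mu$.

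The rate (5) satisfies $1-q\ge\frac12(1-\mu K/d_L)$ and $q\le2\mu K$. In the range $K<1/(4\mu)$ of [3], the noiseless error bound therefore halves at each iteration, however large $K$ is.

The following elementary converse is in the spirit of the examples in [6], with the dimension left free.

**Proposition 2 (Necessity).** *If an integer profile $k$ satisfies $Q(k)\ge1$, then in some union of $L$ orthonormal bases with coherence at most $\mu$, a signal has two different representations with profile $k$.*

Thus, apart from the rounding of $k^*$, the tangent rule handles every convex sparsity model for which coherence guarantees uniqueness. Taking $k_\gamma=r$ and $\mu=1/(2(L-1)r)$ gives non-uniqueness at $K=d_L/\mu$, so no algorithm can improve $d_L$.

### 2.3 Multichannel data

We treat the two factors in turn, as in the serial tensor recovery of [14]. Let $\mathbf X=\mathbf\Xi\alpha\mathbf\Phi+\mathbf N$ with $\|\mathbf\Xi^T\mathbf N\mathbf\Phi^T\|_\infty\le\epsilon$. Given bounds $K_\Phi$ and $K_\Xi$, let $q_\Phi$ and $q_\Xi$ be the rates (5) of the two factors.

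1. Run $h\ge1$ iterations with the dictionary $\mathbf\Phi$ on each row of $\mathbf C=\mathbf\Xi^T\mathbf X\mathbf\Phi^T$. Collect the outputs $z^{(h)}$ in $\mathbf C'$.
2. Run $h$ iterations with the dictionary $\mathbf\Xi$ on each column of $\mathbf C'$, with noise level $\epsilon'=(q_\Phi^h\|\mathbf C\|_\infty+\epsilon)/(1-q_\Phi)$. Collect the outputs $z^{(h)}$ in $\mathbf C''$.

If a factor is a single basis, its pass is skipped, its rate is zero and its sparsity condition below is dropped.

**Theorem 3 (Multichannel recovery).** *Suppose that $\alpha$ has at most $K_\Phi<d_D/\mu_\Phi$ nonzero columns, each with at most $K_\Xi<d_{D'}/\mu_\Xi$ nonzero entries. Then*

$$\|\mathbf C''-\alpha\|_\infty\le s:=\frac{q_\Xi^h\|\mathbf C'\|_\infty+\epsilon'}{1-q_\Xi}=\frac{\epsilon}{(1-q_\Phi)(1-q_\Xi)}+O\big(\max\{q_\Phi,q_\Xi\}^h\big).$$

*The entries of $\mathbf C''$ exceeding $s$ in magnitude all lie in $\Lambda$ and include every $p$ with $|\alpha_p|>2s$. In particular, a representation with $K<K_{\rm uni}$ atoms is the unique sparsest one and is recovered exponentially fast from noiseless data.*

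Uniqueness for $K<K_{\rm uni}$ already follows from (1) and the spark formula for Kronecker products [15]. The new point is recovery. Multiplying the examples of Proposition 2 by one atom of the other factor shows that the constants in $K_{\rm uni}$ are optimal.

### 2.4 Non-orthogonal subdictionaries

**Proposition 3.** *Let $\mathbf\Psi$ be a union of $L$ families of unit vectors, with coherence at most $\mu$ overall and at most $\nu\le\mu$ within each family. Suppose that (4) holds and*

$$\|\alpha\|_0\le K<\frac{L(1+\nu)}{2((L-1)\mu+\nu)}.\tag{7}$$

*With the step size and weights given in the appendix, the conclusions of Theorem 2 hold with $q=2\mu KL/\big(L(1+\nu)+2(\mu-\nu)K\big)<1$.*

Condition (7) is the uniqueness bound of [11, Theorem 2] and, for $L=2$, of [10, Eq. (11)].

### 2.5 Relations with other thresholding schemes

Coherence analyses of iterative thresholding include [16] and, for geometrically decreasing thresholds, [17]. The recursion between $\ell_1$ errors and $\ell_\infty$ interference appears in [18], where the threshold is high enough to exclude all wrong atoms. Zhao and Sun [19] analyse alternating schemes for concatenated orthogonal matrices. To our knowledge, none of these methods has been shown to reach (1). Comparing sorted coefficients with a decreasing boundary recalls false discovery rate thresholding [20]. The ingredients introduced here are the affine error allowances and the rule (6), which respects them without knowing the profile.

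## 3 Conclusion

The mMOM rule needs no separability assumption, and its constant is the best available to any magnitude rule that makes no wrong selection. Allowing controlled mistakes lets MCA reach the uniqueness bound, in the monochannel and multichannel settings alike. Unlike mMOM, the tangent rule uses bounds on the coherence and the noise level, and its rate degrades as $K$ approaches the uniqueness bound. The optimality statements are worst-case over dictionaries of given coherence, and particular dictionaries may allow more. A numerical study and an extension to inpainting remain to be done.

## Appendix : Proofs

### Proof of Theorem 1

The first lemma recasts the computation behind (2).

**Lemma 1.** *Let $a_1,\dots,a_L\ge0$ have sum $A\le c_L$. There are $f_\gamma\in[0,A/c_L]$ with $\sum_{\gamma'\ne\gamma}a_{\gamma'}(1+f_{\gamma'})\le f_\gamma$ for all $\gamma$.*

*Proof.* Suppose first that $A=c_L$. Put $u_\gamma=a_\gamma/(1+a_\gamma)$, $U=\sum u_\gamma<1$ and $f_\gamma=(U-u_\gamma)/(1-U)$. Then $a_\gamma(1+f_\gamma)=u_\gamma/(1-U)$, so the inequalities hold with equality.

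It remains to check $f_\gamma\le1$, which is equivalent to $2(U-u_\gamma)(1+a_\gamma)\le1$. Write $a=a_\gamma$ and $l=L-1$. Concavity gives $U-u_\gamma\le l(c_L-a)/(l+c_L-a)$, so it suffices that

$$(c_L-a)(2l-1+2la)\le l.$$

For $l=1$ the left side is at most $(c_2+\frac12)^2/2=1$. For $l\ge2$ it equals $l+a(2lc_L-2l+1)-2la^2$. This is at most $l$ because $2l^2\le(2l-1)^2$.

For $0<A<c_L$, apply this case to the numbers $a_\gamma c_L/A$ and multiply the resulting $f_\gamma$ by $A/c_L$. For $A=0$ take $f=0$. ∎

**Lemma 2.** *Under (a) or (b), let $\beta\ne0$ be supported in $\Lambda$ and let $\omega=\max_{p\in\Lambda}|(\mathbf G\beta)_p|$. Then $\|\beta\|_\infty\le2\omega$, and $|(\mathbf G\beta)_p|<\omega$ for $p\notin\Lambda$.*

*Proof.* We construct $\delta\ge0$ and numbers $f_p\in[0,1-2\delta]$, with $f_p<1-2\delta$ outside $\Lambda$, such that

$$\sum_{p'\in\Lambda\setminus\{p\}}|\mathbf G_{pp'}|(1+f_{p'})\le f_p+\delta\quad\text{for every atom }p.\tag{8}$$

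Under (a), take $\delta=0$ and apply Lemma 1 with $a_\gamma=\mu_\Psi K_\gamma$, giving each atom the value of its basis.

Under (b), we may assume $D,D'\ge2$, since otherwise (a) holds. Let $\theta=1/K_{\rm sel}$, so that $\mu_\Phi,\mu_\Xi\le\theta$. Let $r_i$ and $n_j$ count the elements of $\Lambda$ in row $i$ and in column $j$. Lemma 1, applied to the $D$ spatial bases within row $i$, gives $f'_{ij}\in[0,\theta r_i]$ with

$$\sum_{j'\ne j,\ (i,j')\in\Lambda}|\langle\phi_j,\phi_{j'}\rangle|(1+f'_{ij'})\le f'_{ij}.$$

Applied within column $j$, it likewise gives $f''_{ij}\in[0,\theta n_j]$. Set $f=f'+f''$ and $\delta=4\theta$. We have $r_i+n_j\le K+1$ on $\Lambda$ and $r_i+n_j\le K$ elsewhere. Hence $f\le1-8\theta$ on $\Lambda$ and $f\le1-9\theta$ elsewhere. For $p=(i,j)$, split the sum in (8) into three parts.

- Row $i$ contributes at most $f'_{ij}+\mu_\Phi\sum_{j'}\theta n_{j'}\le f'_{ij}+\theta^2K$.
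- Column $j$ similarly contributes at most $f''_{ij}+\theta^2K$.
- The remaining atoms contribute at most $2\mu_\Xi\mu_\Phi K\le2\theta^2K$.

Since $\theta K\le1$, (8) follows.

Now let $\sigma=\max_{p\in\Lambda}|\beta_p|/(1+f_p)>0$. At a maximizer, (8) gives

$$\omega\ge\sigma(1+f_p)-\sigma(f_p+\delta)=\sigma(1-\delta).$$

Therefore $\|\beta\|_\infty\le\sigma(2-2\delta)\le2\omega$. For $p\notin\Lambda$, we get $|(\mathbf G\beta)_p|\le\sigma(f_p+\delta)<\sigma(1-\delta)\le\omega$. ∎

**Exact selection.** By Lemma 2, the Gram matrix $\mathbf G_\Lambda$ of the support is invertible. Assume inductively that $\mathbf R=\mathbf R^{(h)}=\mathbf\Psi\beta\ne0$, where $\beta=\alpha-\tilde\alpha^{(h)}$ is supported in $\Lambda$.

Take $p\notin\Lambda$ in the basis $\gamma^\star$, and let $v=\mathbf G_\Lambda^{-1}\mathbf\Psi_\Lambda^T\psi_p$. If $v\neq0$, applying Lemma 2 to $\mathbf G_\Lambda^{-1}\operatorname{sign}(v)$ gives $\|v\|_1<1$. This bound is trivial if $v=0$.

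Let $A_1$ and $A_2$ be the $\ell_1$ norms of $v$ inside and outside the basis $\gamma^\star$. For $p'\in\Lambda$ in this basis, orthonormality gives $(\mathbf G_\Lambda v)_{p'}=0$, and hence $|v_{p'}|\le\mu_\Psi A_2$. Both (a) and (b) imply $\mu_\Psi K\le1$, so $A_1\le A_2$. Together with $m_1\ge m_2$, this yields

$$|\langle\mathbf R,\psi_p\rangle|=\Big|\sum_{p'\in\Lambda}v_{p'}\langle\mathbf R,\psi_{p'}\rangle\Big|\le A_1m_1+A_2m_2\le(A_1+A_2)\frac{m_1+m_2}2<\lambda .$$

So $p$ is rejected. An atom attaining $m_1$ is always selected, and the induction continues.

**Convergence.** By Lemma 2, $\omega=m_1$ and $\|\beta\|_\infty\le2m_1\le2\|\mathbf R\|$. Evaluating $\mathbf G\beta$ at the largest entry of $\beta$ also gives $m_1\ge(1-(K-1)\mu_\Psi)\|\beta\|_\infty$. Thus $m_1\ge\chi\|\beta\|_\infty$, where $\chi$ is the maximum in the statement, and

$$\|\mathbf R\|^2=\langle\beta,\mathbf G\beta\rangle\le Km_1^2/\chi.$$

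The selected atoms are orthonormal, so $\|\mathbf R^{(h+1)}\|^2\le\|\mathbf R\|^2-m_1^2\le(1-\chi/K)\|\mathbf R\|^2$. Uniqueness follows from $K<K_{\rm uni}$ and Theorem 3, whose proof is independent of this one. ∎

### Proofs of Propositions 1 and 2

**Lemma 3.** *Let $0<\mu<1$ and let $n_1,\dots,n_L\ge0$ be integers with $U=\sum_\gamma\mu n_\gamma/(1+\mu n_\gamma)\le1$. There are orthonormal families $E_\gamma$ of sizes $n_\gamma$ such that all inner products between different families equal $-\mu$. Given $x$ in their span, for all large $t$ they extend to orthonormal bases of $\mathbb R^t$ with coherence at most $\mu$, in such a way that the vectors added to any one family all have the same inner product with $x$.*

*Proof.* Discard empty families for the moment. For a coefficient vector $v$, let $\sigma_\gamma$ be the sum of its entries in block $\gamma$. The proposed Gram form is

$$\|v\|^2+\mu\sum_\gamma\sigma_\gamma^2-\mu\Big(\sum_\gamma\sigma_\gamma\Big)^2\ge\sum_\gamma\frac{1+\mu n_\gamma}{n_\gamma}\sigma_\gamma^2-\mu\Big(\sum_\gamma\sigma_\gamma\Big)^2\ge0,$$

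by Cauchy–Schwarz and $U\le1$. Hence the families exist.

Embed them in $\mathbb R^t$ and put $N=t-n_\gamma$. Choose a unit vector $e\in E_\gamma^\perp$ of which the projection of $x$ on $E_\gamma^\perp$ is a multiple. Choose an orthonormal basis of $E_\gamma^\perp$ whose vectors all have inner product $N^{-1/2}$ with $e$. Apply to it a uniformly random orthogonal map of $E_\gamma^\perp$ fixing $e$, independently for each $\gamma$.

Each added vector has the form $N^{-1/2}e+(1-1/N)^{1/2}\zeta$, where $\zeta$ is uniform on the unit sphere of an $(N-1)$-dimensional space orthogonal to $x$. This gives the claim about $x$. For any vector $\psi$ of another basis, concentration on the sphere gives

$$\mathbb P\big(|\langle\zeta,\psi\rangle|>\mu/2\big)\le2\exp\big(-(N-1)\mu^2/8\big).$$

A union bound over at most $L^2t^2$ pairs concludes the proof for large $t$. ∎

We use one computation repeatedly. Choose $k_\gamma\le n_\gamma$ vectors of each $E_\gamma$, give them the coefficient $1/(1+\mu k_\gamma)$, and let $x$ be the resulting signal. Put $u_\gamma=\mu k_\gamma/(1+\mu k_\gamma)$ and $V=\sum u_\gamma$. For $\psi\in E_\gamma$,

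$$\langle x,\psi\rangle=\begin{cases}1-V&\text{if }\psi\text{ is chosen},\\-(V-u_\gamma)&\text{otherwise.}\end{cases}\tag{9}$$

**Proof of Proposition 1.** Take $D$ families of size $r$, with $k_2=\dots=k_D=r$ and $K=\sum k_\gamma$.

- For $D\ge3$, take $k_1=0$ and $\mu=1/((2D-3)r)$. Then $V=1/2$, $U=D/(2D-2)\le1$ and $\mu K=c_D$.
- For $D=2$, take $k_1=\lfloor(1-1/\sqrt2)r\rfloor$ and let $\mu>0$ solve $\mu r(1+2\mu k_1)=1$. Then $\mu r\le1$, so $U\le1$. As $r\to\infty$, we have $\mu r\to1/\sqrt2$ and $\mu K\to c_2$. Fix $r$ large.

In both cases $V-u_1=1-V>0$. By (9), all $r$ vectors of every family have correlation magnitude $1-V$ with $x$. Complete the families by Lemma 3 to obtain $\mathbf\Phi$, whose coherence is $\mu$. By Parseval's identity, the remaining correlation magnitudes have one common value in all bases, and it tends to zero as $t\to\infty$. For large $t$, all bases thus have the same sorted magnitudes, and in the completion of $E_1$ the maximum is attained at an unchosen atom.

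Use Lemma 3 with empty families to choose $\mathbf\Xi$ so incoherent that $\mathbf\Phi$ determines both $K_{\rm sel}$ and $K_{\rm uni}$. Let $\mathbf X=\xi_1x$. Until the first selection, permuting the spatial bases does not change what the rule sees.

Suppose the first selection meets the product of a certain spectral basis with the $j$-th spatial basis. If $\xi_1$ is not in that spectral basis, every atom of the product is wrong. Otherwise, place the completion of $E_1$ in position $j$. The rule selects all maximizers in this product, and one of them is wrong. ∎

*Remark.* The same lemma confirms that $c_L$ limits BP for $L\ge3$. Take $\mu=1/((2L-3)r)$, $n_1=k_1=1/\mu$, and $n_\gamma=k_\gamma=r$ for $\gamma\ge2$. Then $V=1$, so $x=0$ by (9). This null vector has half of its $\ell_1$ norm on the $c_L/\mu$ atoms outside $E_1$. Its restriction to these atoms is therefore not a unique $\ell_1$ minimizer.

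**Proof of Proposition 2.** Decrease $\mu$ until $Q(k)=1$. Apply Lemma 3 with $n_\gamma=2k_\gamma$, and choose all the vectors in (9). Then $V=1$, so $x$ is orthogonal to a space containing it, and $x=0$. This is a null vector with $2k_\gamma$ nonzero entries in basis $\gamma$. Moving half of the terms of each basis to the other side gives the two representations. ∎

### Proof of Theorem 2

**Lemma 4 (Adaptive thresholding).** *Let $w$ and $y$ be affine functions, with $y$ nonincreasing, such that*

$$\mu(k+l)\big(y(k)+y(l)\big)\le w(k)+w(l)\quad\text{for all integers }k,l\ge0.\tag{10}$$

*Let $a\in\mathbb R^n$ have $k$ nonzero entries, and let $\|z-a\|_\infty\le s\,y(k)$ with $s\ge0$. If $\lambda$ is defined from $w,y,z,s$ by (6), then*

$$\mu\|\Delta_\lambda(z)-a\|_1\le s\,w(k).$$

*Proof.* If $s=0$, then $z=a$ and $\lambda=0$. Otherwise rescale so that $s=1$. Let $T$ be the support of $a$. Outside $T$ we have $|z_i|\le y(k)$, so $|z|_{(k+1)}\le y(k)$. If $k\ge1$, it therefore takes part in the minimum (6), which gives $\mu k(y(k)+\lambda)\le w(k)$.

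*Case $\lambda\ge y(k)$.* All entries outside $T$ are set to zero, and each entry of $T$ has error at most $y(k)+\lambda$. This proves the claim for $k\ge1$. For $k=0$ the error vanishes, and $w(0)\ge0$ by (10).

*Case $\lambda<y(k)$.* Let $l$ attain the minimum in (6), so that

$$\mu l\,(y(l)+\lambda)=w(l).\tag{11}$$

Condition (10) at $(l,l)$ gives $\lambda\ge y(l)$, and $y(l)\ge|z|_{(l+1)}\ge0$. Thus $y(l)<y(k)$, which forces $l>k$.

The set $B=\{i:|z_i|>y(l)\}$ has at most $l$ elements, and $\Delta_\lambda(z)$ vanishes outside it. The error in one entry is at most

- $y(k)+\lambda$ on $T\cap B$;
- $y(k)+y(l)$ on $T\setminus B$;
- $y(k)-\lambda$ on $B\setminus T$.

It is zero elsewhere. With $j=|T\cap B|\in[0,k]$, the total error is therefore at most

$$E(j)=j\big(y(k)+\lambda\big)+(k-j)\big(y(k)+y(l)\big)+(l-j)\big(y(k)-\lambda\big).$$

Since $E$ is affine in $j$, it suffices to bound $E(0)$ and $E(k)$. By (10) and (11),

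$$\mu E(0)=\mu(k+l)\big(y(k)+y(l)\big)-\mu l\big(y(l)+\lambda\big)\le w(k).$$

Next, $E(k)=l\,y(k)+(2k-l)\lambda$. Hence $w(k)-\mu E(k)=P(k)$, where

$$P(x)=w(x)-\mu l\,y(x)-\mu(2x-l)\lambda$$

is affine in $x$. By (11), $P(l)=0$. By (11) and (10) at $(0,l)$,

$$P(0)=w(0)+w(l)-\mu l\big(y(0)+y(l)\big)\ge0.$$

As $0\le k<l$, we conclude that $P(k)\ge0$. ∎

**Properties of the weights.** With $b=\mu(k+l)$, direct expansion gives

$$w_\gamma(k)+w_\gamma(l)-b\big(y_\gamma(k)+y_\gamma(l)\big)=2\big(\pi_\gamma-(1-\pi_\gamma)b\big)^2\ge0.$$

So Lemma 4 applies in every basis. Put $W_\gamma=w_\gamma(K_\gamma)\ge0$. Since $k^*$ maximizes $Q$ over the convex set $\mathcal K$,

$$\sum_\gamma W_\gamma=Q(k^*)+\sum_\gamma\partial_\gamma Q(k^*)\,(K_\gamma-k^*_\gamma)\le q<1.$$

Say that an estimate $\tilde\alpha$ *has level $\sigma$* if $\mu\|\tilde\alpha_\gamma-\alpha_\gamma\|_1\le W_\gamma\sigma$ for all $\gamma$. By (4), the vector $z$ computed from such an estimate satisfies

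$$\|z_\gamma-\alpha_\gamma\|_\infty\le\epsilon+\mu\sum_{\gamma'\ne\gamma}\|\tilde\alpha_{\gamma'}-\alpha_{\gamma'}\|_1\le\epsilon+(q-W_\gamma)\sigma.\tag{12}$$

We show by induction that $\tilde\alpha^{(h)}$ has level $s_h$.

**Initialization.** The claim is clear if $\alpha=0$. Otherwise, note that $W_\gamma>0$ whenever $K_\gamma\ge1$. Let $\sigma$ be the smallest level of the zero estimate, and choose $\gamma$ with $K_\gamma\ge1$ and $\mu\|\alpha_\gamma\|_1=W_\gamma\sigma$. Condition (10) at $(K_\gamma,K_\gamma)$ reads $2\mu K_\gamma(1-W_\gamma)\le W_\gamma$. Combining it with $\|\alpha_\gamma\|_1\le K_\gamma\|\alpha_\gamma\|_\infty$, and then using (12) with $z=g$, we get

$$2(1-W_\gamma)\sigma\le\|\alpha_\gamma\|_\infty\le\|g\|_\infty+\epsilon+(q-W_\gamma)\sigma.$$

Hence $\sigma\le(\|g\|_\infty+\epsilon)/(2-W_\gamma-q)\le s_0$.

**Induction step.** The scales satisfy $s_h=qs_{h-1}+\epsilon\le s_{h-1}$. If $\tilde\alpha^{(h-1)}$ has level $s_{h-1}$, then (12) gives

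$$\|z^{(h)}_\gamma-\alpha_\gamma\|_\infty\le s_h-W_\gamma s_{h-1}\le s_h\,y_\gamma(K_\gamma)\le s_h.$$

By Lemma 4, $\tilde\alpha^{(h)}$ has level $s_h$. Summing over $\gamma$ gives the $\ell_1$ bound. The two inclusions follow from the $\ell_\infty$ bound and the triangle inequality. ∎

### Proof of Theorem 3

We have $\mathbf C=(\mathbf G_\Xi\alpha)\mathbf G_\Phi+\mathbf\Xi^T\mathbf N\mathbf\Phi^T$. Each row of $\mathbf G_\Xi\alpha$ is supported on the nonzero columns of $\alpha$, so it has at most $K_\Phi$ nonzero entries. Theorem 2, applied to every row, gives $\|\mathbf C'-\mathbf G_\Xi\alpha\|_\infty\le\epsilon'$.

This is condition (4) for each column of $\alpha$ in the dictionary $\mathbf\Xi$. A second application gives $\|\mathbf C''-\alpha\|_\infty\le s$, and with it the statement on supports. The expansion of $s$ holds because $\|\mathbf C'\|_\infty\le\|\mathbf G_\Xi\alpha\|_\infty+\epsilon'$ is bounded in $h$.

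Finally, let $\epsilon=0$ and $K<K_{\rm uni}$, and take $K_\Phi=K_\Xi=K$. For a given dictionary, the output depends only on $\mathbf X$ and $K$. It converges to every representation with at most $K$ atoms, so there is only one. ∎

### Proof of Proposition 3

Condition (7) is equivalent to $q<1$. Put $\kappa=1-\nu/\mu$ and $\pi=q/L$. In every family, use

$$w(k)=\kappa\pi^2+\frac{2\mu(1-\kappa\pi)^2k}{1+\nu},\qquad y(k)=\frac{1-\kappa w(k)}{1+\nu},$$

and compute

$$z^{(h)}=\tilde\alpha^{(h-1)}+\frac{g-\mathbf G\tilde\alpha^{(h-1)}}{1+\nu}.$$

With $b=\mu(k+l)/(1+\nu)$, the right side of (10) minus its left side is $2\kappa(\pi-(1-\kappa\pi)b)^2\ge0$. Moreover, the numbers $W_\gamma=w(K_\gamma)$ sum to at most $Lw(K/L)=q$.

We have

$$(1+\nu)(z-\alpha)=(g-\mathbf G\alpha)+\big(\mathbf G-(1+\nu)\mathbf I\big)(\alpha-\tilde\alpha).$$

The entries of $\mathbf G-(1+\nu)\mathbf I$ have magnitude at most $\nu$ within a family, including on the diagonal, and at most $\mu$ elsewhere. Thus (12) becomes

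$$(1+\nu)\|z_\gamma-\alpha_\gamma\|_\infty\le\epsilon+(q-\kappa W_\gamma)\sigma.$$

The initialization now reads

$$2(1-\kappa W_\gamma)\sigma\le(1+\nu)\|\alpha_\gamma\|_\infty\le\|g\|_\infty+\epsilon+(q-\kappa W_\gamma)\sigma,$$

so again $\sigma\le s_0$. In the induction step,

$$(1+\nu)\|z_\gamma^{(h)}-\alpha_\gamma\|_\infty\le s_h-\kappa W_\gamma s_{h-1}\le(1+\nu)\,s_h\,y(K_\gamma).$$

Since $y(K_\gamma)\le1$, Lemma 4 completes the proof as before. ∎
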